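# The Profile of Least Drag in Slow Navier–Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization of drag among planar obstacles of given area is considered for the stationary Navier–Stokes equations. For every sufficiently small Reynolds number, the problem is shown to have exactly one solution up to translation. The competitors are all compact connected obstacles, with no assumption on regularity, symmetry or diameter, and all flows of finite dissipation. The optimal profile has a sharp front and a sharp rear, whose opening angle of about 102.5° does not depend on the Reynolds number. The proof rests on an expansion of the drag in conformal coordinates that is valid for deformations of any size. It also shows that the shape Hessian at the non-smooth optimum is equivalent to a first-order Fourier multiplier, with condition number at most 6 + o(1) on symmetric deformations.

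## 1. Introduction

Finding the body of given size with the least drag is the model problem of shape optimization in fluid dynamics. Pironneau derived its first-order optimality condition for Stokes and Navier–Stokes flow and argued that optimal bodies are pointed [13, 14]. Computations at positive Reynolds number go back to [6]. For planar Stokes flow, Richardson solved the optimality condition explicitly and obtained a lens with two corners [17].

Existence and regularity theory has been developed mainly for linear models. Stokes flow with slip and a perimeter penalty is treated in [2]. Lamboley and Nahon [12] study a related biharmonic free boundary problem and recover Richardson's angle at its angular points. To our knowledge, the optimal obstacle has not been identified for the Navier–Stokes equations at any positive Reynolds number.

Numerical methods for the problem are accelerated by approximating the symbol of the shape Hessian [1, 19]. Kusch, Schmidt and Gauger [11] derive a first-order symbol for smooth obstacles in Stokes flow and use it to precondition Navier–Stokes computations. Their designs develop a sharp front and rear. They ask whether the symbol remains valid at such points, and whether a pseudo-differential preconditioner can be built. Even for smooth shapes, a positive Hessian usually yields optimality only among nearby smooth competitors [3].

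The aim of this paper is to solve the Navier–Stokes problem for small Reynolds numbers, corners included. We construct a critical profile and prove that it has less drag than every other obstacle of the same area. The comparison uses conformal transplantation, a classical device [15] whose relatives also serve for mesh deformation [7]. Two further ingredients make it global. The first is a symbol inequality in coordinates adapted to the corners. The second is an adjoint test function that is corrected by the competitor's own stream function, and is therefore admissible however rough the competitor is. For a fixed smooth obstacle, slow flows were constructed in [4] and shown to be unique in [9]. We use the $L^q$ approach of [5], with estimates that are uniform in the obstacle.

Section 2 states the problem and the main theorem. Section 3 treats the Stokes profile and the symbol, and Section 4 the state and adjoint flows. The critical profile is constructed in Section 5 and compared with arbitrary obstacles in Section 6. The results are collected in Section 7.

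## 2. The drag minimization problem

An *obstacle* is a compact connected set $K\subset\mathbb R^2=\mathbb C$ with more than one point and with connected complement $\Omega$. A *flow* past $K$ is a solution of

$$-\Delta u+\lambda\,u\cdot\nabla u+\nabla p=0,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial K,\qquad u\to e_1\ \text{ at }\infty, \tag{1}$$

with finite *drag*

$$D=\int_\Omega|\nabla u|^2=\int_\Omega\omega^2,\qquad \omega=\operatorname{curl}u .$$

By the energy equality, this dissipation is the force in the direction of the stream. We write $U^\perp=(-U_2,U_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. The no-slip condition means that $u=\nabla^\perp\psi$ with $\eta\psi\in H_0^2(\Omega)$ for all $\eta\in C_c^\infty(\mathbb R^2)$. The Reynolds number is $\mathit{Re}=\lambda|K|^{1/2}$. Both $D$ and $\mathit{Re}$ are invariant under the scaling $(K,\lambda)\mapsto(\tau K,\lambda/\tau)$.

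Let $t_1<t_2<\dots$ be the positive roots of $\tan t=t$, and put $a=t_1/\pi=1.430\ldots$.

**Theorem 1.** *There is $\mathit{Re}_0>0$ such that the following holds for $0<\mathit{Re}<\mathit{Re}_0$. Among all obstacles of area one and all flows past them with $\lambda=\mathit{Re}$, the drag attains its minimum. The minimizing obstacle and flow are unique up to translation.*

*The optimal obstacle is symmetric about an axis parallel to the stream. Its boundary consists of two graphs over this axis, which are $C^4$ away from their end points. They meet at the front and at the rear with interior angle exactly $2\pi-t_1\approx102.5^\circ$. Its normalized conformal map satisfies $f'=f_0'\,(1+O(\mathit{Re}^{1/3}))$ uniformly, where $f_0$ parametrizes Richardson's profile.*

The proof is completed in Section 7. Constants in $\lesssim$, $\simeq$ and $O(\cdot)$ are independent of $\lambda$ and of the obstacle. The absolute thresholds $\lambda_0$ and $d_0$ are decreased finitely many times.

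### 2.1. Body fitted coordinates

Let $r=|\zeta|$, $E=\{r>1\}$, $E_5=\{1<r<5\}$ and $\delta=\min(r-1,1)$. Fix a smooth radial cutoff $\chi$ with $\chi=0$ for $r\le3$ and $\chi=1$ for $r\ge4$. We write $\|\cdot\|$ for the norm of $L^2(E)$. Let $\mathcal A$ be the subspace of holomorphic functions and $P$ the orthogonal projection onto it.

After scaling and translation, $\Omega$ is the image of $E$ under a conformal map $f=\zeta+O(1/\zeta)$. We then call $K$ *normalized*, and put $g=f'$ and $w=|g|^2$. The area and distortion theorems [16] give

$$K\subset\{|z|\le2\},\qquad |K|=\pi-\|g-1\|^2,\qquad \delta\lesssim 1-r^{-2}\le|g|\le(1-r^{-2})^{-1}. \tag{2}$$

We regard $\psi$ and $\omega$ as functions of $\zeta$, and set $V=u\circ f$ and $U=\nabla^\perp_\zeta\psi=\bar gV$. Then $\psi$ is *clamped*, that is, it vanishes with its gradient on the circle in the sense above, and

$$\sigma:=\Delta\psi=w\omega,\qquad \Delta\omega=\lambda\operatorname{div}(\omega U),\qquad 2\partial_\zeta V=i\omega g. \tag{3}$$

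For smooth $\xi$ that vanish near the circle and are constant near infinity,

$$\int_E\omega\Delta\xi+\lambda\,\mathcal N\cdot\nabla^\perp\xi=0,\qquad \mathcal N=\omega U^\perp+\tfrac12\nabla(\chi|U|^2). \tag{4}$$

The gradient term contributes nothing here. It is included so that $\mathcal N=U\cdot\nabla U+(\omega-\sigma)U^\perp$ for $r>4$.

### 2.2. The far field

For fields on $\mathbb R^2$ define

$$[v]=\lambda^{2/3}\|\partial_1v\|_{6/5}+\|\nabla v\|_2,\qquad [v]'=\lambda^{1/3}\big(\|v\|_6+\|\partial_1v\|_{3/2}\big)+\|\nabla v\|_2 .$$

Let $Y$ be the space of divergence-free $v\in L^6$ with $[v]<\infty$. We use two published facts.

- For every flow, $u-e_1\in L^6$ and $\partial_1u\in L^{6/5}$ near infinity ([18], [5, §XII.7]). Since $g=1+O(r^{-2})$, the same holds for $U$.
- The functions $k_ik_j/(|k|^2\pm i\lambda k_1)$ and $\lambda k_1/(|k|^2\pm i\lambda k_1)$ are Fourier multipliers on $L^q$ for $1<q<\infty$, uniformly in $\lambda>0$ [5, §VII.4].

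**Lemma 1.** *(a) Divergence-free test fields are dense in $Y$. For $v\in Y$ we have $[v]'\lesssim[v]$ and*

$$\|v\|_6^2+\|v\cdot\nabla v\|_{6/5}\lesssim\|\partial_1v\|_{6/5}\|\nabla v\|_2,\qquad \lambda^{2/3}\|v\cdot\nabla b\|_{6/5}\lesssim[v][b]'. \tag{5}$$

*(b) If $\|\mathbf f\|_{6/5}\le\lambda^{1/3}$, the Oseen system $-\Delta v\pm\lambda\partial_1v+\nabla p=\mathbf f$ has a unique solution in $Y$, and*

$$[v]+\|v\|_\infty+\lambda^{-1/3}\|\nabla v\|_3\lesssim1 .$$

*If $\mathbf f=(0,f_2)$ with $\|f_2\|_{3/2}\le\lambda^{2/3}$, the solution operator obeys the same bound with $[v]'$ in place of $[v]$.*

*(c) Suppose that $v\in Y$ and, for all divergence-free test fields $Z$,*

$$\Big|\int\nabla v:\nabla Z+\lambda\,\partial_1v\cdot Z\Big|\le M\big(\lambda^{1/3}\|Z\|_6+\|Z\|_\infty+\lambda^{-2/3}\|\nabla Z\|_6\big).$$

*Then $\lambda^{2/3}\|\partial_1v\|_{6/5}\lesssim M$.*

*Proof.* By scaling, let $\lambda=1$.

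(a) Multiply $\hat v$ by $\eta(|k|/R)(1-\eta(Rk_1))$, where $\eta$ is a bump equal to one near zero. The resulting fields converge to $v$ as $R\to\infty$. Their stream functions lie in every $W^{j,6/5}$ and can be cut off. This gives density.

For a test field, the anisotropic Sobolev argument [20] gives

$$\|v\|_6^6\le\|\partial_1|v|^2\|_1\,\|\partial_2|v|^4\|_1\lesssim\|v\|_6^4\,\|\partial_1v\|_{6/5}\|\partial_2v\|_2 .$$

Interpolation gives $\|\partial_1v\|_{3/2}^2\le\|\partial_1v\|_{6/5}\|\nabla v\|_2$. Moreover $\|v_2\|_3\lesssim\|\partial_1v\|_{6/5}$, because $\partial_2v_2=-\partial_1v_1$. Now apply Hölder's inequality to $v_1\partial_1b+v_2\partial_2b$.

(b) It suffices to take $\hat{\mathbf f}\in C_c^\infty(\mathbb R^2\setminus\{0\})$. In the first case the multipliers bound $\nabla^2v$ and $\partial_1v$ in $L^{6/5}$. The identity $\|\nabla v\|_2^2=\int\mathbf f\cdot v$ and (5) then bound $\|\nabla v\|_2$. In the second case the multipliers bound $\nabla^2v$ and $\operatorname{curl}v=\partial_1(-\Delta\pm\partial_1)^{-1}f_2$ in $L^{3/2}$. Sobolev embedding gives the remaining bounds. Uniqueness holds because the symbol vanishes only at $k=0$.

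(c) The force extends to an element of $W^{-1,6/5}$ of norm $\lesssim M$. The multipliers map it to $\partial_1v\in L^{6/5}$. ∎

Long thin obstacles of small area have a large normalized value of $\lambda$. The next lemma excludes them.

**Lemma 2.** *If $K$ is normalized and $D\le d_0^2$, then $\lambda\lesssim D^{3/2}$.*

*Proof.* We work in the physical plane, with $d=D^{1/2}$. Since $K$ is a continuum of diameter at least two, Poincaré's inequality gives $\|\psi\|_{H^2(|z|<4)}\lesssim d$. Put $v=\nabla^\perp(\chi\psi)-e_1\in Y$ and $x=\lambda^{2/3}\|\partial_1v\|_{6/5}$.

Given a test field $Z=\nabla^\perp\xi$, let $\xi$ have mean zero on the annulus $3<|z|<4$, and test (1) with $\nabla^\perp(\chi\xi)$. The cutoff errors are supported in this annulus and are bounded by $Cd(\|\nabla Z\|_6+\|Z\|_\infty)+C\lambda d^2\|Z\|_6$. Lemma 1 therefore gives

$$x\lesssim xd+d(1+\lambda^{2/3}),$$

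and the first term is absorbed. Since $v=-e_1$ on the unit disc, (5) yields $\lambda^{2/3}\lesssim xd\lesssim d^2(1+\lambda^{2/3})$. ∎

## 3. The Stokes profile and the Hessian symbol

The map

$$s=t+iy=\log\frac{\zeta+1}{\zeta-1}$$

takes $E\cup\{\infty\}$ onto the strip $S=\{|y|<\pi/2\}$. It sends $\infty$ to $0$, and the future corners $\zeta=\pm1$ to $t=\pm\infty$. We write $G=df/ds$. A holomorphic function is *symmetric* if it commutes with conjugation. *Odd* and *even* refer to $y\mapsto-y$. Put

$$H_0=-\frac y2=\frac{\zeta_2}{r^2}+O(r^{-3}),\qquad \varrho=\frac{2y}\pi .$$

### 3.1. The profile

Richardson's profile [17] is the obstacle whose Stokes vorticity is a multiple of $H_0$. We derive the properties that we need.

**Lemma 3.** *There is a symmetric conformal map $f_0=\zeta+O(1/\zeta)$ of $E$ with the following properties.*

*(a) $G_0$ is holomorphic and zero-free on $\bar S\setminus\{0\}$. As $t\to\pm\infty$, $G_0=c\,e^{\mp as}(1+O(e^{-|t|}))$ with real $c\ne0$, and this expansion may be differentiated.*

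*(b) On $y=\pi/2$ we have $\operatorname{Re}G_0\gtrsim e^{-a|t|}$ and $-\operatorname{Im}f_0\gtrsim e^{-a|t|}$.*

*(c) $\int_EH_0\,g_0\bar h=0$ for all $h\in\mathcal A$.*

*Proof.* Let $x=\pi k$, $m(x)=1-(1-x)e^x$ and $N(x)=x\cosh x-\sinh x$. Define

$$G_0(s)=\int_{\mathbb R}\frac{k\,m(\pm x)}{N(x)}\,e^{iks}\,dk\qquad(0<\pm y<\pi). \tag{6}$$

Since $m(x)-m(-x)=2N(x)$, both integrals equal $-2/s^2$ plus one and the same even symmetric function of $s$, holomorphic in $|y|<\pi$. Hence $g_0=1+O(\zeta^{-2})$ has a primitive $f_0=\zeta+O(1/\zeta)$.

We have $N(x)=\frac{x^3}3\prod_j(1+x^2/t_j^2)$ and $t_2-t_1>\pi$. Shifting the contour in (6) gives the expansion in (a) on the lines $y=\pm2$, with $c$ possibly zero. The Phragmén–Lindelöf principle gives it between these lines.

On $y=\pi/2$, formula (6) reads

$$\operatorname{Re}G_0=\frac1\pi\int\frac{x^2\sinh(x/2)}{N(x)}e^{ikt}dk,\qquad -\operatorname{Im}f_0=2\int\frac{N(x/2)}{N(x)}e^{ikt}dk .$$

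Both quotients are positive multiples of

$$\prod_j\frac{1+x^2/T_j^2}{1+x^2/t_j^2},$$

with $T_j=2\pi j$ and $T_j=2t_j$ respectively. As $T_j>t_j$, each factor is the Fourier transform of a probability measure, namely a mixture of a point mass and a density proportional to $e^{-t_j|t|/\pi}$. The first factor now gives (b), and so $c\neq0$.

By (b) and symmetry, the circle is mapped injectively onto a positively oriented Jordan curve. The argument principle shows that $f_0$ is conformal.

Finally,

$$\int_0^{\pi/2}ye^{-2ky}dy=\frac{m(-x)}{4k^2},\qquad\int_{-\pi/2}^0ye^{-2ky}dy=-\frac{m(x)}{4k^2}. \tag{7}$$

Together with (6), this gives $\int_SyG_0e^{-ik\bar s}=0$ for all real $k$. The map $h\mapsto h\,d\zeta/ds$ is unitary from $\mathcal A$ onto the Bergman space of $S$. Superpositions of the functions $e^{iks}$ are dense in that space, and (c) follows. ∎

### 3.2. The symbol

The following quadratic form will bound the Hessian from below.

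**Lemma 4.** *For all $h\in\mathcal A$,*

$$\|P(\varrho h)\|^2+\int_E(1-\varrho^2)|h|^2\ge\tfrac23\|h\|^2 .$$

*Proof.* Pass to the Bergman space of $S$. There, multiplication by a bounded function of $y$ followed by $P$ is a Fourier multiplier. Its symbol is the mean of that function for the probability density proportional to $e^{-2ky}$. The symbol of our form is therefore one minus the variance of $\varrho$. With $x=\pi k$, it equals

$$1-\frac1{x^2}+\frac1{\sinh^2x}=1-\sum_{j\ge1}\frac{2(j^2\pi^2-x^2)}{(j^2\pi^2+x^2)^2}\ge1-\sum_{j\ge1}\frac2{j^2\pi^2}=\frac23 .\qquad∎$$

### 3.3. The Stokes problem at the corners

Fix $\kappa=3/4$. Let $H^j_\tau$ consist of the functions $h$ on $E_5$ such that $(\cosh t)^\tau h\in H^j$ in the coordinates $(t,y)$. Let $\chi_\pm(t)$ be cutoffs that equal one near $\pm\infty$ and vanish for $\pm t<1$. The function

$$\Psi(y)=y-\frac{\pi\sin2ay}{2\sin a\pi}$$

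satisfies $\Psi''+4a^2\Psi=4a^2y$. It is clamped at $\pm\pi/2$ because $\tan a\pi=a\pi$. We use the following real Banach spaces:

- $\mathcal X$, the odd functions in $\operatorname{span}\{\chi_\pm y\}+H^5_\kappa$;
- $\mathcal P$, the odd clamped functions in $\operatorname{span}\{\chi_\pm e^{-2a|t|}\Psi\}+H^7_{2a+\kappa}$;
- $\mathcal V$, the symmetric $q\in\mathcal A$ that lie in $\operatorname{span}\{\chi_\pm\}+H^5_\kappa$;
- $\mathcal J$, the odd $J$ supported in $r\le4$ with $|d\zeta/ds|^2J\in H^3_\kappa$;
- $\mathcal W=W^{5,6/5}\cap H^5$ on $\{r>2\}$.

We consider the shapes $g=g_0(1+q)$, with $q$ in a small fixed ball of $\mathcal V$. The bounds of Lemma 3(b) persist for them. Each therefore defines a normalized obstacle bounded by two symmetric $C^4$ graphs. Since $G\sim c_\pm e^{\mp as}$, the graphs meet at the interior angle $2\pi-a\pi$.

Write $\mathcal S=\Delta w^{-1}\Delta$, and note that $w^{-1}\Delta$ maps $\mathcal P$ to $\mathcal X$.

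**Lemma 5.** *Let $J\in\mathcal J$, and let $Q\in\mathcal W$ be odd and zero for $r<3$. Then $\mathcal S\psi=J+\Delta Q$ has a unique odd solution with $\psi|_{E_5}\in\mathcal P$ and $\nabla^2\psi\in\mathcal W$. The solution operator is bounded and analytic in $q$.*

*Proof.* The change in $\mathcal S\psi$ caused by $q$ is a small right-hand side of the same form. By a Neumann series it thus suffices to treat $q=0$.

The Lax–Milgram theorem in the physical domain gives a unique clamped solution with square integrable second derivatives. Hardy's inequality and local elliptic estimates place it in $H^7_a$. For $r>4$, the function $w^{-1}\Delta\psi-Q$ is harmonic and square integrable, hence $O(r^{-2})$. The Calderón–Zygmund inequality then gives $\nabla^2\psi\in\mathcal W$.

As $t\to\infty$, the operator in strip coordinates is a multiple of $\Delta e^{2at}\Delta$, up to relative errors $O(e^{-t})$ in its coefficients. Call $\nu$ an *exponent* if this model operator annihilates a nonzero odd clamped function $e^{-\nu t}\Phi(y)$. Kondrat'ev's theorem ([8], [10, Ch. 5]) states the following. Suppose that no exponent has real part $\tau$ or $\tau'$, where $\tau<\tau'$. Then an odd clamped solution in $H^7_\tau$ with right-hand side in $H^3_{\tau'-2a}$ is an element of $H^7_{\tau'}$ plus terms belonging to the exponents with $\tau<\operatorname{Re}\nu<\tau'$. A simple exponent contributes a multiple of $e^{-\nu t}\Phi$.

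The characteristic determinant is

$$\int_{-\pi/2}^{\pi/2}\frac{\sin\nu y}{\nu}\,\frac{\sin(\nu-2a)y}{\nu-2a}\,dy=\frac{\pi}{2\nu(\nu-2a)}\Big(\cos t_1-\frac{\sin z}z\Big),\qquad z=\pi(\nu-a).$$

On $[0,\infty)$, the function $\sin z/z$ attains its minimum $\cos t_1$ only at $t_1$, and the minimum is non-degenerate. Thus $\nu=2a$ is a simple exponent, with $\Phi=\Psi$.

A non-real root $z=z_1+iz_2$ with $0\le z_1<3\pi$ would satisfy

$$\sin z_1\cosh z_2=z_1\cos t_1,\qquad \cos z_1\sinh z_2=z_2\cos t_1 .$$

The signs force $z_1\in(\pi,3\pi/2)$. Dividing the equations gives $\tan z_1<z_1$, so $z_1<t_1$ and $|\cos z_1|>|\cos t_1|$. This contradicts the second equation.

Hence $2a$ is the only exponent with $a\le\operatorname{Re}\nu\le2a+\kappa$. Move the coefficient errors to the right-hand side and raise the weight in steps of at most one. The same argument at $t=-\infty$ gives $\psi\in\mathcal P$. ∎

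Lemma 5 provides the Stokes flow $\psi_g$, with $\mathcal S\psi_g=0$ and $\nabla^2(\psi_g-\frac12\zeta_2\log r)\in\mathcal W$. Its vorticity $H_g\in\mathcal X$ is harmonic and equals $\zeta_2/r^2+O(r^{-2})$. Integrating the last equation of (3) by parts gives

$$\int_EH_g\,g\bar h=0\qquad(h\in\mathcal A). \tag{8}$$

These properties determine $H_g$. Indeed, the difference $d$ of two such functions is the real part of a holomorphic function $\tilde d=O(\zeta^{-2})$ that grows at most linearly in $t$. The choice $h=\tilde dg$ gives $\int d^2w=0$. In particular, $H_{g_0}=H_0$.

## 4. The state and the adjoint flow

The adjoint flow consists of a clamped function $\phi$, with $B=\nabla^\perp\phi\to e_1$, and a function $\theta$ such that

$$w\theta=\Delta\phi+\lambda\,U^\perp\cdot B,\qquad \Delta\theta=-\lambda\operatorname{div}(\omega B). \tag{9}$$

Put $\varepsilon=1/\log(1/\lambda)$.

**Lemma 6.** *For $q$ in a fixed small ball of $\mathcal V$ and $0<\lambda<\lambda_0$, there are odd solutions of (3) and (9), and numbers $F,F^*=-2\varepsilon(1+O(\varepsilon))$, with the following properties.*

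*(a) The functions $\psi/F-\psi_g$ and $\phi/F^*-\psi_g$ are $O(\lambda^{1/3})$ in $\mathcal P$. The functions $\omega/F-H_g$ and $\theta/F^*-H_g$ are $O(\lambda^{1/3})$ in $\mathcal X$ and in $L^\infty(E)$.*

*(b) The fields $v=\nabla^\perp(\chi\psi)-e_1\in Y$ and $b=\nabla^\perp(\chi\phi)-e_1$ are uniformly bounded, and $[\nabla^jv]+[\nabla^jb]'\lesssim\varepsilon^{1/2}$ for $j\le5$. In particular, $D\lesssim\varepsilon$.*

*(c) These objects extend analytically, with the same bounds, to a fixed ball of the complexification of $\mathcal V$ and to a sector $|\arg\lambda|<c$, $0<|\lambda|<\lambda_0$.*

*Proof.* Let $\mathcal L_\pm\psi=\mathcal S\psi\mp\lambda\operatorname{curl}(\chi\,\partial_1\nabla^\perp\psi)$. We use odd sources

$$J=J_0+\operatorname{curl}\mathbf f+\partial_1f_2,$$

where $J_0\in\mathcal J$, and $\mathbf f$ and $f_2$ vanish for $r<3$. They are regarded as triples with norm

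$$|J|=\lambda^{-1/3}\big(\|J_0\|_{\mathcal J}+\|\mathbf f\|_{W^{5,6/5}}\big)+\lambda^{-2/3}\|f_2\|_{W^{5,3/2}} .$$

For $\mathcal L_+$ we require $f_2=0$.

*An approximate inverse.* By Lemma 1(b), solve $\Delta^2\psi_J\mp\lambda\partial_1\Delta\psi_J=J-J_0$ in the plane. Subtract a multiple of $\zeta_2$ from the odd function $\psi_J$ so that $\nabla\psi_J(0)=0$. Applying the lemma also to derivatives gives $\|\nabla^2\psi_J\|_{W^{5,3}}\lesssim\lambda^{1/3}|J|$.

Therefore $J-\mathcal L_\pm(\chi\psi_J)$ is a right-hand side for Lemma 5 of size $O(\lambda^{1/3}|J|)$, with $Q=\chi(1-w^{-1})\Delta\psi_J$. Let $\tilde\psi$ be the corresponding solution, and put

$$\psi=F\psi_g^\lambda+\chi\psi_J+\tilde\psi,\qquad \psi_g^\lambda=\psi_g-\tfrac14\chi\,\zeta_2\log(1+\lambda^2r^2). \tag{10}$$

The velocity of $\psi_g^\lambda$ at infinity is $-(\frac1{2\varepsilon}+O(1))e_1$. That of the other two terms is $O(|J|)e_1$. The condition $U\to e_1$ thus determines $F$ as an affine function of $J$, with

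$$F=-2\varepsilon\,\big(1+O(\varepsilon+|J|)\big).$$

Up to a bounded element of $\mathcal W$, we have $\nabla^2\psi_g^\lambda=O(r^{-1}(1+\lambda r)^{-2})$. Also, $\mathcal S\psi_g^\lambda$ is the curl of a field that is $O(\lambda^2(1+\lambda r)^{-2})$. Higher derivatives obey the same bounds. Hence $|\mathcal L_\pm\psi_g^\lambda|\lesssim1$, and

$$\mathcal L_\pm\psi=J+\mathcal R(J),\qquad \mathcal R(J)=F\mathcal L_\pm\psi_g^\lambda\mp\lambda\operatorname{curl}(\chi\,\partial_1\nabla^\perp\tilde\psi).$$

The constant and linear parts of the affine map $\mathcal R$ are $O(\varepsilon)$. The norms in (b) are $\lesssim\varepsilon^{-1/2}|F|+|J|$.

*The nonlinear terms.* Equations (3) and (9) read

$$\mathcal L_+\psi=\lambda\operatorname{curl}(\mathcal N-\chi\partial_1U),\qquad \mathcal L_-\phi=\lambda\operatorname{curl}(\mathcal N^*+\chi\partial_1B),$$

where $\mathcal N^*=-\nabla^\perp(w^{-1}U^\perp\cdot B)-\omega B^\perp-\nabla(\chi U_1)$. We split the fields in parentheses with $\chi$ and $1-\chi$.

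The contributions from $r\le4$ have norm $O(\lambda^{2/3})$. Indeed, $H^5$ is an algebra, and in strip coordinates these sources decay like $e^{-2a|t|}$. For $r>4$,

$$\mathcal N-\partial_1U=v\cdot\nabla v+(1-w)\omega U^\perp,$$

$$\mathcal N^*+\partial_1B=-v\cdot\nabla b+(\partial_1v\cdot b,\ \partial_2v\cdot b)+\nabla^\perp\big((1-w^{-1})U^\perp\cdot B\big)-(1-w)\omega B^\perp .$$

The terms containing $1-w=O(r^{-2})$ or $1-w^{-1}$ also contribute $O(\lambda^{2/3})$. We place $\lambda\,\partial_2v\cdot b$ in the component $f_2$. By (5), Hölder's inequality and Leibniz's rule, the remaining contributions are bounded by products $[\nabla^iv][\nabla^jv]$ and $[\nabla^iv][\nabla^jb]'$.

The state equation thus becomes a fixed point problem for $J$. The map preserves a ball $|J|\le C\varepsilon$ and has Lipschitz constant $O(\varepsilon^{1/2})$ there. Once the state is known, the same is true of the adjoint equation. Properties (a) and (b) follow from (10). The pressure is single-valued by symmetry, so the state is a flow.

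*Analyticity.* Changing $\lambda$ to $\tau\lambda$ composes the Oseen solution operator with $(1+(\tau-1)T)^{-1}$, where $T$ is the bounded scalar multiplier $\pm i\lambda k_1/(|k|^2\pm i\lambda k_1)$. This is analytic for complex $\tau$ near one. All other ingredients are explicit or given by Lemma 5. The contractions are therefore analytic and uniform in the parameters, which gives (c). ∎

## 5. Construction of the critical profile

Pironneau's optimality condition [14] is that $\omega\theta$ is constant on the boundary. We first solve it up to one extra parameter, and then remove this parameter by translation invariance.

### 5.1. Inversion of the linearized condition

Let $\mathcal B=\operatorname{span}\{\chi_\pm\}+(\cosh t)^{-\kappa}H^{9/2}(\mathbb R)$. This Banach algebra contains the traces of $\mathcal X$ on $y=\pi/2$.

**Lemma 7.** *The map*

$$\mathcal M_0(q,\ell,\mu)=H_g^2\big|_{y=\pi/2}-\frac{\pi^2}{16}-\ell-\mu\tanh t$$

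*vanishes at the origin. Its derivative there is an isomorphism $\mathcal V\times\mathbb R^2\to\mathcal B$.*

*Proof.* Let $H'$ be the derivative of $H_g$ in the direction $q$. By (8), it is the unique odd harmonic function in $\mathcal X$ with $\partial_yH'(0)=0$ and $(H'+H_0q)g_0\perp\mathcal A$. Write $G_0q=\int\hat q(k)e^{iks}dk$. By (7), the orthogonality is equivalent to

$$\hat q(k)=-\frac{2k^2M(k)}{\pi N(\pi k)},\qquad M(k)=\int_SH'G_0\,e^{-ik\bar s}. \tag{11}$$

Since $\hat q\in L^2$, this requires $M(0)=0$. By symmetry, this is one real condition.

Now prescribe the value $\mathsf b\in\mathcal B$ of the derivative of $\mathcal M_0$. Then $H'$ must be the odd harmonic extension of $-\frac2\pi(\mathsf b+\ell+\mu\tanh t)$. This extension belongs to $\mathcal X$, because $\sinh ky/\sinh(k\pi/2)$ has no poles in $|\operatorname{Im}k|\le\kappa$.

The extension of a constant is a multiple of $y$. The extension $e$ of $\tanh t$ changes sign under $t\mapsto-t$, so $\partial_ye(0)=0$. Hence the condition $\partial_yH'(0)=0$ determines $\ell$. The condition $M(0)=0$ then determines $\mu$, because

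$$\operatorname{Im}\int_Se\,G_0=-\int_S\partial_te\,\operatorname{Im}f_0>0 .$$

Here $\partial_te$ has the sign of $y$ by the maximum principle, and $\operatorname{Im}f_0$ has the opposite sign. Formula (11) now determines $q$. It remains to show that $q\in\mathcal V$.

Away from $s=0$, where it is bounded, $H'G_0$ is a combination of the functions $\chi_\pm ye^{\mp as}$ and a remainder with five derivatives in $e^{-(a+\kappa)|t|}L^2$. Thus $M$ continues to $|\operatorname{Im}k|\le a+\kappa$, with at most simple poles at $\pm ia$. Their residues are multiples of $\int ye^{\mp2iay}dy$, which vanishes because $N(\pm it_1)=0$. So the only singularities of $\hat q$ in this strip are simple poles at $\pm ia$.

On the lines $\operatorname{Im}k=\pm(a+\kappa)$, apply the Cauchy–Schwarz inequality in $y$ and Plancherel's theorem in $t$. With $\langle k\rangle=1+|k|$, this gives

$$\int\langle k\rangle^{11}e^{-\pi|k|}|M|^2\,|dk|<\infty .$$

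The neighbourhood of $s=0$ is harmless here, since it contributes only $O(e^{|k|})$ to $M$. By (11), $\int\langle k\rangle^{9}e^{\pi|k|}|\hat q|^2|dk|<\infty$. This is the weighted $H^5$ norm of the shifted Fourier integral. Hence $G_0q$ is a combination of the functions $\chi_\pm e^{\mp as}$ and an element of $H^5_{a+\kappa}$. Lemma 3(a) gives $q\in\mathcal V$. ∎

### 5.2. The first variation

For the flows of Lemma 6 put

$$\varphi=\phi-\psi,\qquad A=\nabla^\perp\varphi,\qquad \beta=\theta-\omega,\qquad \mathcal N'(Z)=\omega Z^\perp+\nabla(\chi\,U\cdot Z).$$

Then $w\beta=\Delta\varphi+\lambda U^\perp\cdot A$ and $\Delta(\omega+\theta)=-\lambda\operatorname{div}(\omega A)$.

Let $\xi$ vanish on the circle, and let $Z=\nabla^\perp\xi$ agree near infinity with an element of $Y$. Suppose that $\xi$ and its first two derivatives in $(t,y)$ are $O(e^{-a|t|})$ on $E_5$. Then, with $\nu$ the normal pointing out of $E$,

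$$\int_E\big[(\omega+\theta)\Delta\xi+\lambda\,\mathcal N'(Z)\cdot A\big]=\oint(\omega+\theta)\,\partial_\nu\xi . \tag{12}$$

For $\xi$ constant near infinity this is Green's formula, the constant contributing nothing by symmetry. In general, the integrand for $r>4$ equals

$$(\omega+w^{-1}\Delta\phi)\Delta\xi+\lambda\Big[U\cdot\nabla Z+Z\cdot\nabla U+O(r^{-2})\big(|\nabla Z|+|\omega||Z|\big)\Big]\cdot A .$$

Since $A\in L^6$, Lemma 1(a) gives integrability and extends the formula by density.

We may also use $\varphi$ as a test function at infinity, in (4) and in its linearization, because there $\omega\in L^2$ and $\mathcal N\in L^{6/5}$. Indeed, $\varphi$ has mean zero on annuli. By Poincaré's inequality, its cutoffs converge with gradients in $L^6$ and second derivatives in $L^2$.

Suppose now that $\xi$ is as above and solves the linearized equations

$$\Delta\xi=w\omega'+\omega w',\qquad \Delta\omega'=\lambda\operatorname{div}(\omega'U+\omega Z)+\lambda'\operatorname{div}(\omega U),$$

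where $w'=O(r^{-2})$ and $\omega'=O(e^{a|t|})$ at the corners. Test the second equation with $\varphi$ and subtract the result from (12). This gives

$$\int_E(2w\omega\omega'+\omega^2w')=-\int_E\omega\theta\,w'+\lambda'\int_E\mathcal N\cdot A+\oint(\omega+\theta)\,\partial_\nu\xi . \tag{13}$$

**Lemma 8.** *Let $\alpha\in\mathbb R$, let $\Pi$ be a polynomial in $1/\zeta$, and let $n$ be the outer normal of $K$. Then*

$$\int_{\partial K}\omega\theta\,(\alpha f+\Pi)\cdot n=-2\operatorname{Re}\int_E\omega\theta\,\bar g\,\Pi'+\alpha\lambda\int_E\mathcal N\cdot A . \tag{14}$$

*Proof.* The vector field $X=(\alpha f+\Pi)/g$ is holomorphic, so $\Delta(X\cdot\nabla h)=\operatorname{div}(X\Delta h)$ for every function $h$. The linearized equations are therefore solved by

$$\xi=X\cdot\nabla\psi-\alpha\psi,\qquad \omega'=X\cdot\nabla\omega+\alpha\omega,\qquad w'=2\operatorname{Re}(\bar g\,\Pi'),\qquad\lambda'=\alpha\lambda .$$

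The bounds at the corners hold because $X=O(e^{a|t|})$ in strip coordinates. On the circle, $\xi=0$ and $\partial_\nu\xi=w\omega\,X\cdot\nu$. The integrand on the left of (13) is $\operatorname{div}(w\omega^2X)$. Thus (13) becomes (14), provided that $Z$ agrees with an element of $Y$ near infinity.

For the bounded part $X-\alpha\zeta$ of the field, this follows from Lemma 6(b). It remains to show that $\zeta\cdot\nabla v\in Y$. In the whole plane, $v$ solves

$$-\Delta v+\lambda\partial_1v+\lambda v\cdot\nabla v+\nabla p=\mathbf f,$$

with $\mathbf f=\nabla^\perp((1-w)\omega)-\lambda(1-w)\omega U^\perp$ for $r>4$. Both $\mathbf f$ and $\zeta\cdot\nabla\mathbf f$ lie in $L^{6/5}$. The field $v_\tau=v(\tau\,\cdot)$ solves the same equation with $\tau\lambda$ and $\tau^2\mathbf f(\tau\,\cdot)$. By Lemma 1,

$$[v_\tau-v]\le C_\lambda|\tau-1|+C\varepsilon^{1/2}[v_\tau-v].$$

So the difference quotients are bounded in $Y$, and their limit $\zeta\cdot\nabla v$ belongs to $Y$. ∎

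**Theorem 2.** *For $0<\lambda<\lambda_0$ there is $q_\lambda=O(\lambda^{1/3})$ in $\mathcal V$ such that the corresponding obstacle $K_\lambda$ satisfies $\omega\theta=\Lambda$ on its boundary, with a constant $\Lambda=\frac{\pi^2}4\varepsilon^2(1+O(\varepsilon))$. Moreover:*

*(a) Both $\omega$ and $\theta$ equal $\sqrt\Lambda\,(\varrho+O(\varepsilon))$, uniformly on $E$.*

*(b) $\operatorname{Re}\int_E\omega\theta\,\bar gh=\Lambda\operatorname{Re}\int_E(\bar g-1)h$ for all $h\in\mathcal A$.*

*(c) The function $R(\lambda)=\lambda^2|K_\lambda|$ increases strictly from zero. The drag $D_\lambda$ is a strictly concave function of $R$, with derivative $\Lambda/\lambda^2$.*

*Proof.* Define $\mathcal M_\lambda$ by replacing $H_g^2$ with $\omega\theta/(FF^*)$ in $\mathcal M_0$. By Lemma 6, $\mathcal M_\lambda-\mathcal M_0=O(\lambda^{1/3})$ on a fixed complex ball. By Lemma 7, Newton's iteration with the frozen derivative $\mathcal M_0'(0)$ is a contraction near the origin. It converges to a zero of size $O(\lambda^{1/3})$, which is analytic in $\lambda$ on the sector and real for real $\lambda$.

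Thus $\omega\theta=\Lambda+FF^*\mu\tanh t$ on the boundary, where $\Lambda=FF^*(\pi^2/16+\ell)$. Take $\alpha=0$ and $\Pi=1$ in (14). This gives

$$0=\mu\int_{\partial K}n_1\tanh t=-2\mu\int_{\mathbb R}\frac{\operatorname{Im}f(t+i\pi/2)}{\cosh^2t}\,dt .$$

Since $\operatorname{Im}f<0$ on this line, $\mu=0$.

Part (a) follows from Lemma 6(a). For $\alpha=0$, the left side of (14) is $\Lambda$ times the variation of the area. By (2), this is (b) for $h=\Pi'$, and such $h$ are dense in $\mathcal A$.

For $\alpha=1$ and $\Pi=0$, formula (14) gives $\lambda\int\mathcal N\cdot A=2\Lambda|K_\lambda|$. Now apply (13) to the clamped function $\xi=d\psi/d\lambda$ and use (b):

$$\frac{dD_\lambda}{d\lambda}=\Lambda\frac{d|K_\lambda|}{d\lambda}+\frac{2\Lambda|K_\lambda|}\lambda=\frac\Lambda{\lambda^2}R'(\lambda).$$

By Cauchy's estimate in the sector, $\lambda\frac d{d\lambda}\log|K_\lambda|$ and $\lambda\frac d{d\lambda}\log\Lambda$ are $O(\varepsilon)$. Hence $R'>0$ and $\Lambda/\lambda^2$ decreases strictly. ∎

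## 6. Comparison with an arbitrary obstacle

Fix $\lambda<\lambda_0$. We mark the shape and flow of Theorem 2 with a star, and $\theta,\beta,\varphi,A,\mathcal N'$ refer to them. Unstarred quantities belong to a competitor with the same $\lambda$. A dot denotes the finite difference, for example $\dot g=g-g_*$. Put

$$\mathcal E=\|\dot\omega g\|^2+\Lambda\|\dot g\|^2 .$$

**Theorem 3.** *For every normalized obstacle $K$ and every flow past it with $D\le d_0^2$,*

$$D-D_*-\Lambda(|K|-|K_*|)=\|\dot\omega g\|^2+\Lambda\int_E(1-\varrho^2)|\dot g|^2+O(\varepsilon^{1/2})\,\mathcal E . \tag{15}$$

*The right-hand side is at least $(\frac23-C\varepsilon^{1/2})\Lambda\|\dot g\|^2$, and at least $c\,\mathcal E$ with an absolute constant $c>0$.*

*Proof.* By (2), $\|\dot g\|\lesssim1$, and so $\mathcal E\lesssim d_0^2+\varepsilon$. On $E_5$ we have

$$|d\zeta/ds|\simeq e^{-|t|},\qquad\delta\simeq e^{-|t|}\big(\tfrac\pi2-|y|\big),\qquad|g_*|\simeq e^{-(a-1)|t|}. \tag{16}$$

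Lemma 6(a) thus gives $|V_*|\lesssim\varepsilon\delta|g_*|$ and $|A|\lesssim\delta$ on $E_5$.

*Step 1: the near field.* By (3),

$$2\partial_\zeta\dot V=i(\dot\omega g+\omega_*\dot g).$$

The field $\dot V$ has zero trace and, by conformal invariance, finite Dirichlet integral. In two dimensions such a field is a limit of fields in $C_c^\infty(E)$ in the Dirichlet norm. Hence

$$P(\omega_*\dot g)=-P(\dot\omega g),\qquad\|\nabla\dot V\|=\|\dot\omega g+\omega_*\dot g\|\lesssim\mathcal E^{1/2}. \tag{17}$$

We have $\dot U=\bar g\dot V+\bar{\dot g}V_*$ and $|g|\lesssim1/\delta$. Hardy's and Poincaré's inequalities therefore give

$$\|\dot V/\delta\|_{L^2(E_5)}+\|\dot\psi\|_{H^1(E_5)}\lesssim\mathcal E^{1/2}. \tag{18}$$

*Step 2: the far field.* On $r>2$ we have $|\dot g|\lesssim r^{-2}\|\dot g\|$. So

$$\dot\omega-\dot\sigma=(1-w)\dot\omega-\omega_*\dot w$$

is $O(\mathcal E^{1/2})$ in $L^{6/5}\cap L^2$ there. By (18) and elliptic regularity, $\dot\psi$ is $O(\mathcal E^{1/2})$ in $H^2(3<r<4)$. The field $\dot v=\nabla^\perp(\chi\dot\psi)\in Y$ satisfies $\|\nabla\dot v\|_2\lesssim\mathcal E^{1/2}$. For $r>4$,

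$$\dot{\mathcal N}-\partial_1\dot v=\dot v\cdot\nabla\dot v+v_*\cdot\nabla\dot v+\dot v\cdot\nabla v_*+(\dot\omega-\dot\sigma)U_*^\perp+(\omega-\sigma)\dot v^\perp .$$

By (5),

$$\lambda^{2/3}\|\dot{\mathcal N}-\partial_1\dot v\|_{L^{6/5}(r>4)}\lesssim(\mathcal E^{1/2}+\varepsilon^{1/2})[\dot v]+\lambda^{2/3}\mathcal E^{1/2}. \tag{19}$$

Cut off the difference of the two equations (4) as in Lemma 2. The errors on the annulus, and the error from replacing $\dot\omega$ by $\dot\sigma$, contribute $O(\mathcal E^{1/2})$ to the constant $M$ of Lemma 1(c). Absorbing the first term of (19), we obtain

$$[\dot v]\lesssim\mathcal E^{1/2}. \tag{20}$$

*Step 3: the corrected test function.* The function $\varphi$ need not be admissible in the competitor's equation, because $\Delta\varphi/g$ need not be square integrable. We correct it as follows.

On the circle, $\beta/\omega_*$ is even and of size $O(\varepsilon)$ in $\mathcal B$. Let $\gamma$ be its bounded harmonic extension, multiplied by $1-\chi$. Since $\kappa<1$, this function is $O(\varepsilon)$ in $\operatorname{span}\{\chi_\pm\}+H^5_\kappa$.

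The function $\beta-\gamma\omega_*$ vanishes on the circle. The function $\varphi-\gamma\psi_*$ vanishes there to third order, since it is clamped and its Laplacian on the circle is $w_*(\beta-\gamma\omega_*)$. Their leading corner terms must therefore vanish, and they lie in $H^5_\kappa$ and $H^5_{2a+\kappa}$ respectively. Now use (16), the embedding $H^5\subset C^3$, and the inequalities $1-\kappa<a-1$ and $2a+\kappa>3$. They give

$$|\gamma|+|g_*||\nabla\gamma|+\|\nabla\gamma\|_6\lesssim\varepsilon,\qquad|\beta-\gamma\omega_*|\lesssim\frac{\varepsilon^2\delta}{|g_*|}\quad\text{on }E, \tag{21}$$

and $|\nabla^j(\varphi-\gamma\psi_*)|\lesssim\delta^{3-j}$ on $E_5$ for $j\le2$. Put

$$\Phi=\varphi+\gamma\dot\psi=(\varphi-\gamma\psi_*)+\gamma\psi .$$

Near the circle, $\Phi$ is a limit of test functions in the norm $\|\Delta\xi/g\|$, which is the norm of $H_0^2(\Omega)$. For the first summand, this follows by cutting off in $\delta$, since $|g|\gtrsim\delta$. For the second, approximate $\psi$ in $H_0^2(\Omega)$. The products with $\gamma$ converge by Hardy's inequality for the velocity, because $\gamma$ is bounded, harmonic near the circle, and satisfies $|\nabla\gamma|\lesssim1/\delta$.

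Thus $\Phi$ is admissible in (4) for the competitor. This convergence also implies local $L^1$ convergence of gradients and Laplacians in the variable $\zeta$. As $\omega_*,\theta,U_*$ and $A$ are bounded, $\Phi$ is admissible in (4) for the starred flow too. For the same reason, (12) holds for $\xi=\dot\psi$ with zero right-hand side.

*Step 4: the identity.* Expanding the squares gives

$$D-D_*=\int_E\dot\omega^2w+2\omega_*\dot\sigma-\omega_*^2\dot w .$$

To this we add the identity $0=\int\dot\omega\Delta\Phi+\lambda\dot{\mathcal N}\cdot\nabla^\perp\Phi$, in which

$$\dot{\mathcal N}=\dot\omega U_*^\perp+\mathcal N'(\dot U)+\dot\omega\dot U^\perp+\tfrac12\nabla(\chi|\dot U|^2).$$

We use $\Delta\varphi+\lambda U_*^\perp\cdot A=\beta w_*$ and the pointwise identity

$$\dot\omega\,(\beta w_*+\gamma\dot\sigma)=\beta\dot\sigma-\beta\omega_*\dot w+\gamma\dot\omega^2w-(\beta-\gamma\omega_*)\dot\omega\dot w .$$

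The terms $(2\omega_*+\beta)\dot\sigma+\lambda\mathcal N'(\dot U)\cdot A$ integrate to zero by (12). What remains is

$$D-D_*=\|\dot\omega g\|^2-\int_E\omega_*\theta\,\dot w+I_1+I_2+I_3+I_4, \tag{22}$$

where

$$I_1=\int\gamma\dot\omega^2w-(\beta-\gamma\omega_*)\dot\omega\dot w,\qquad I_2=\int\dot\omega\,(2\nabla\gamma\cdot\nabla\dot\psi+\dot\psi\Delta\gamma),$$

$$I_3=\lambda\int(\dot\omega U+\omega_*\dot U)\cdot\nabla(\gamma\dot\psi),\qquad I_4=\lambda\int\Big(\dot\omega\dot U^\perp+\tfrac12\nabla(\chi|\dot U|^2)\Big)\cdot A .$$

Since $\dot w=2\operatorname{Re}(\bar g_*\dot g)+|\dot g|^2$, Theorem 2(b) and (2) give

$$-\int\omega_*\theta\,\dot w=\Lambda(|K|-|K_*|)+\int(\Lambda-\omega_*\theta)|\dot g|^2 .$$

By Theorem 2(a), formula (15) follows once each $I_j$ is shown to be $O(\varepsilon^{1/2}\mathcal E)$.

*Step 5: the remainders.* We have $|\dot w|\le|\dot g|(|g|+|g_*|)$ and $\delta\lesssim\min(|g|,|g_*|)$. So (21) gives $|(\beta-\gamma\omega_*)\dot w|\lesssim\varepsilon^2|g||\dot g|$, and $|I_1|\lesssim\varepsilon\mathcal E$.

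Similarly,

$$|\nabla\gamma||\dot U|/|g|\lesssim\varepsilon|\dot V|/\delta+\varepsilon^2|\dot g| .$$

The function $\Delta\gamma$ is $O(\varepsilon)$ and supported in $3\le r\le4$. By (18), $|I_2|\lesssim\varepsilon\mathcal E$.

For $I_3$ we write $|U|=|g||V|$. It suffices to bound

$$(1+|V|)\big(|g||\dot V|+|\dot gV_*|+|\dot\psi||\nabla\gamma|\big)$$

by $C\mathcal E^{1/2}$ in $L^2(E_5)$. For the first term, apply the embedding $H^1\subset L^4$ in the physical plane to $u$ and $\dot V\circ f^{-1}$, both extended by zero. For the second, the mean value inequality gives $|\dot gV_*|\lesssim\varepsilon\delta|\dot g|\lesssim\varepsilon\|\dot g\|$. For the third, all three factors are controlled in $L^6(E_5)$. Hence $|I_3|\lesssim\lambda\mathcal E$.

In $I_4$, the region $r<4$ contributes $O(\lambda\mathcal E)$, because $|A|\lesssim|g|$ there. For $r>4$, the field in parentheses equals $\dot v\cdot\nabla\dot v+(\dot\omega-\dot\sigma)\dot v^\perp$. By (5) and (20), its $L^{6/5}$ norm is $O(\lambda^{-2/3}\mathcal E)$. Since $\|A\|_6\lesssim\lambda^{-1/3}\varepsilon^{1/2}$, we obtain $|I_4|\lesssim\varepsilon^{1/2}\mathcal E$. This proves (15).

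*Step 6: coercivity.* By (17) and Theorem 2(a),

$$\|\dot\omega g\|^2\ge\|P(\omega_*\dot g)\|^2\ge\Lambda\|P(\varrho\dot g)\|^2-C\varepsilon\Lambda\|\dot g\|^2 .$$

By Lemma 4, the sum of the two main terms in (15) is at least $(\frac23-C\varepsilon)\Lambda\|\dot g\|^2$. It is also at least $\|\dot\omega g\|^2$. It therefore dominates a fixed multiple of $\mathcal E$ and absorbs the error term. ∎

## 7. Results

### 7.1. The optimal profile

*Proof of Theorem 1.* By scale invariance we may compare normalized obstacles $K$, with parameters $\lambda_1$ such that $\lambda_1^2|K|=\mathit{Re}^2$. For small $\mathit{Re}$, Theorem 2(c) gives a unique $\lambda\simeq\mathit{Re}$ with $R(\lambda)=\mathit{Re}^2$. The obstacle $K_\lambda$ is admissible, and $D_\lambda\to0$ as $\mathit{Re}\to0$.

Consider any competitor with $D\le D_\lambda$. For small $\mathit{Re}$ we have $D\le d_0^2$, and Lemma 2 gives $\lambda_1<\lambda_0$. Apply Theorem 3 with the parameter $\lambda_1$, and then the concavity in Theorem 2(c):

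$$D\ge D_{\lambda_1}+\frac{\Lambda(\lambda_1)}{\lambda_1^2}\big(R(\lambda)-R(\lambda_1)\big)+c\,\mathcal E\ge D_\lambda+c\,\mathcal E .$$

The second inequality is strict unless $\lambda_1=\lambda$. Hence $\lambda_1=\lambda$ and $\mathcal E=0$. So $K=K_\lambda$, and the two flows coincide by (17). The geometric statements follow from Section 3.3 and the bound $q_\lambda=O(\lambda^{1/3})$. ∎

### 7.2. The Hessian at the optimal profile

**Theorem 4.** *Let $\lambda<\lambda_0$ and $q\in\mathcal V$, and write $g_0q=\frac d{d\zeta}\sum_{n\ge1}c_n\zeta^{-n}$. Let $K^\tau$ be the obstacle with $g=g_*+\tau g_0q$, and let $D^\tau$ be the drag of its flow from Lemma 6. Then*

$$\Big(\frac43-C\varepsilon^{1/2}\Big)\pi\Lambda\sum_nn|c_n|^2\ \le\ \frac{d^2}{d\tau^2}\Big|_{\tau=0}\big(D^\tau-\Lambda|K^\tau|\big)\ \le\ \big(8+C\varepsilon^{1/2}\big)\pi\Lambda\sum_nn|c_n|^2 .$$

*Proof.* We have $\|\dot g\|^2=\tau^2\pi\sum n|c_n|^2$, so the lower bound follows from Theorem 3.

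For the upper bound, note that both vorticities are bounded. We may therefore test the difference of the equations (4) with $\dot\psi$. Using $\int\partial_1\dot v\cdot\dot v=0$, the estimates (18)–(20) and $\mathcal E\lesssim\varepsilon$, we obtain $\int\dot\omega\dot\sigma=O(\varepsilon^{1/2}\mathcal E)$.

Now $\dot\sigma=w\dot\omega+\omega_*\dot w$ and $|\dot w|\le(2+O(\tau))|g||\dot g|$. The Cauchy–Schwarz inequality gives

$$\|\dot\omega g\|^2\le(4+O(\tau))\|\omega_*\dot g\|^2+O(\varepsilon^{1/2}\mathcal E).$$

Insert this in (15) and use $1+3\varrho^2\le4$. Then divide by $\tau^2/2$ and let $\tau\to0$. ∎

Thus the first-order scaling found in [11] for smooth obstacles persists at the optimum, in the presence of both corners and convection. The frequency has to be measured in the conformal angle. Preconditioning with the metric $\sum n|c_n|^2$ gives a condition number of at most $6+O(\varepsilon^{1/2})$ on every space of such deformations, whatever its dimension.

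## 8. Summary and Outlook

For small Reynolds numbers, the planar Navier–Stokes drag problem has a unique solution among all connected obstacles of given area. The solution has exactly two corners, and their angle is the same as in Stokes flow. The excess drag of a competitor controls the square of a conformal $H^{1/2}$ distance, and the same norm preconditions the Hessian.

The threshold $\mathit{Re}_0$ has not been computed, and the argument does not claim to reach the Reynolds numbers simulated in [11]. Disconnected obstacles are not covered, since the comparison uses the Riemann map. The profiles $K_\lambda$ form an analytic branch. It is natural to ask how far this branch can be continued, and whether it remains optimal along the way.
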